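# Multi-level Trust under Nonlinear Attacks: The Limits of Additive Perturbation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Multi-level trust lets a data owner give differently perturbed copies of its data to differently trusted miners. Li, Chen, Li and Zhang solved this problem for linear adversaries and left nonlinear adversaries open. Against the latter, Gaussian noise can provide almost no privacy.

We determine what additive noise can guarantee against all attacks. At noise-to-data ratio $\gamma$, the best fraction of the variance that can be hidden for every data distribution is the piecewise linear interpolation of $\gamma/(1+\gamma)$ between the integers. One on-demand scheme attains it at all levels, and collusion brings no gain.

That scheme needs access to the data distribution, and we determine how much access is necessary. Suppose the noise is specified by $B$ bits, for normalized records with $N$ attributes and $\ln B=o(N)$. Hiding a fixed fraction $\delta$ of the variance then takes noise power $(\delta+o(1))N/(2\ln(N+B/N))$. In particular, no noise built from covariances, or from any other polynomial-size summary, is safe at constant power.

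## 1 Introduction

Additive perturbation protects a record $X\in\mathbb R^N$ by releasing $X+Z$, where the noise $Z$ is independent of $X$ [2]. Its persistent difficulty is that noise can be filtered out. White noise yields to spectral filtering [3], and the accepted remedy is to give the noise the covariance of the data, $K_Z=\gamma K_X$ [4].

Li et al. [1] built multi-level trust on this remedy. A miner at level $\gamma$ is left with a fraction $\gamma/(1+\gamma)$ of the variance as reconstruction error, and a coalition does no better than its most trusted member. This promise covers only linear estimators, and [1] ends by asking about nonlinear ones. The following example shows what is at stake.

- A record names one of $2N$ categories, encoded as $\pm e_1,\dots,\pm e_N$. At $\gamma=1$, Gaussian noise is supposed to hide half of the variance. A miner who rounds to the nearest category has an error that is exponentially small in $N$.
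- The owner could instead add a second, independently drawn record, which we call a *decoy*. The noise covariance is the same. The miner can read off two categories but cannot tell which is real, so the promise now holds against every attack.

We ask how much additive noise can guarantee in general, how much it must know about the data, and whether serving many levels costs anything.

### 1.1 Contributions

- We find the exact guarantee against arbitrary attacks (Theorems 1 and 2). One on-demand scheme attains it at every level, with the same noise covariance as the scheme of [1].
- This scheme uses one public random number. We show that generating the levels purely by independent increments, as in [1], has the smaller optimum $1-(1-e^{-\gamma})/\gamma$ (Theorem 3).
- Our main result gives the trade-off between privacy, noise power and the description length $B$ of the noise (Theorem 4). With $s=N/(2\ln(N+B/N))$, the optimal privacy has order $\min\{1,\gamma/(1+s)\}$. We find its limiting value when $s\to\infty$ and when $s\to0$. The upper bound holds for every way of summarizing the data.

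### 1.2 Related Work

Filtering attacks on perturbed data were studied in [3], [4], and the effect of high dimension in [5]. Multi-level release has been developed for uniform perturbation [6] and for differential privacy [7], [8], [9]. These works couple given mechanisms, and the observation that independent increments defeat arbitrary coalitions belongs to that line. Recent reconstruction bounds concern instance encodings [10] and differential privacy [11]. Our question is which additive noise is best.

The closest results come from estimation and jamming. Akyol, Viswanatha and Rose [12] showed that the optimal estimator is linear exactly when the characteristic functions of data and noise are suitable powers of each other; see also [13]. Thus the integer levels of Theorem 1 are known. So is the correlation bound used there [14]. A jammer that imitates codewords, and list decoding against it, appear in [15], [16]. Mixing records was proposed for privacy in [17].

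The proof of Theorem 4 borrows three ideas: soft covering [18], [19], exposing random codewords one at a time [15], and deriving entropy power bounds from Young's inequality [22]. To our knowledge, the optimal values in Theorems 2 and 3 and the trade-off in Theorem 4 are new.

### 1.3 Paper Layout

Section 2 collects tools, and Section 3 states the problem. Section 4 works through one binary attribute. Section 5 gives the general results, and Section 6 concludes. The proofs are in the appendices.

## 2 Preliminaries

### 2.1 Least Squares Estimation

We write $|\cdot|$ for the Euclidean norm and
$$\operatorname{mmse}(X\mid Y)=E\big|X-E[X\mid Y]\big|^2 .$$
This is the smallest error of any estimator, randomized or not. The *power* of a noise $Z$ is $E|Z|^2$. If $Z$ is centered with power at most $\gamma\operatorname{tr}K_X$, the estimate $EX+(Y-EX)/(1+\gamma)$ shows that
$$\operatorname{mmse}(X\mid X+Z)\le\frac{\gamma}{1+\gamma}\operatorname{tr}K_X. \tag{1}$$

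Let $\ell$ be the piecewise linear function with $\ell(j)=j/(j+1)$ at the integers $j\ge0$. It is increasing and concave, so $\ell(c\gamma)\le c\,\ell(\gamma)$ for $c\ge1$. For $\gamma=j+\tau$ with $0\le\tau<1$,
$$\frac{\gamma}{1+\gamma}-\ell(\gamma)=\frac{\tau(1-\tau)}{(j+1)(j+2)(1+\gamma)}. \tag{2}$$

### 2.2 Sharp Young Inequality

Put $\psi(u)=u\ln u-(1-u)\ln(1-u)$. Let $u_1,u_2,u_3>0$ sum to one. For nonnegative functions on $\mathbb R^d$, we have [20], [21]
$$\iint f_1(x)f_2(z)f_3(x+z)\,dx\,dz\le\prod_{i=1}^3e^{d\psi(u_i)/2}\,\|f_i\|_{1/(1-u_i)}. \tag{3}$$

### 2.3 Points on the Sphere

We use three standard facts about the unit sphere of $\mathbb R^N$.

1. For $0<\xi\le1$, it has a $\xi$-net of at most $(3/\xi)^N$ points.
2. The first $N-2$ coordinates of a uniform point are uniform in the unit ball of $\mathbb R^{N-2}$.
3. For $n$ independent uniform points, $\frac1n\sum_jx_jx_j^T\preceq\frac2NI$ except with probability at most $N(e/4)^{n/N}$. This is the matrix Chernoff bound [23].

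## 3 Problem Formulation

### 3.1 Problem Settings

A *scheme* consists of a public random label $U$ and centered noise vectors $(Z_\gamma)_{\gamma\ge0}$, jointly independent of $X$. A miner at level $\gamma$ receives $Y_\gamma=X+Z_\gamma$. Smaller $\gamma$ means greater trust.

### 3.2 Threat Model

The adversary knows the law of $X$, the scheme and the label. It may hold any finite set of copies and apply any estimator. The attacks in our upper bounds never use the label, so those bounds also hold if it is secret or absent.

### 3.3 Definitions

The *privacy* at level $\gamma$ is $\operatorname{mmse}(X\mid U,Y_\gamma)$.

Let $\mathcal I_N$ be the set of laws on the unit sphere with $E[XX^T]\preceq\frac2NI$. These model normalized, roughly whitened records. Their total variance lies between $1-2/N$ and $1$.

An owner who chooses the noise from a $B$-bit summary of the data law is choosing from a *library* of at most $2^B$ noise laws, fixed in advance. The best privacy it can guarantee at a single level is
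$$V_N(\gamma,B)=\sup_{\mathcal P}\ \inf_{\mu\in\mathcal I_N}\ \max_{P\in\mathcal P}\ \operatorname{mmse}(X\mid X+Z),\qquad X\sim\mu,\ Z\sim P.$$
Here $\mathcal P$ ranges over libraries of at most $2^B$ centered laws of power at most $\gamma$. No restriction is placed on the summary or on computation.

Some bound on the norm of the records is needed. Otherwise, let $X$ be uniform on $\{\pm e_i/\sqrt\epsilon\}$ with probability $\epsilon$, and zero the rest of the time. Rounding to the nearest possible value errs only when $|Z|\ge1/(2\sqrt\epsilon)$, and loses at most $4|Z|^2$. Its error tends to zero with $\epsilon$, uniformly over any finite library.

### 3.4 Privacy Goal and Design Space

We strengthen the goal of [1] to cover all attacks. For every finite set $S$ of levels, we require
$$\operatorname{Law}\big(X\mid U,(Y_\gamma)_{\gamma\in S}\big)=\operatorname{Law}\big(X\mid U,Y_{\min S}\big). \tag{4}$$
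Subject to (4), we want the largest privacy at every level. The noise need not be Gaussian.

## 4 Case Study

### 4.1 An Illustrative Case

Let $X=\pm1$ with equal probabilities, and let $0<\gamma<1$. Linear attacks leave error $\gamma/(1+\gamma)$.

### 4.2 Two False Starts

*Gaussian noise.* Guessing the sign of $Y$ has error at most $4e^{-1/(2\gamma)}$. For small $\gamma$ this is far below the promise.

*A rescaled decoy.* Let $Z=\sqrt\gamma X'$, where $X'$ is an independent copy of $X$. This noise has exactly the shape of the data. However, the four values $\pm1\pm\sqrt\gamma$ are distinct, so the miner recovers $X$.

### 4.3 Proposed Solution

Add the decoy at full size, but only with probability $\gamma$. When it is present, the best estimate is $Y/2$, with error $1/2$. The privacy is therefore $\gamma/2$, even if the miner is told whether the decoy is present.

No noise does better. Clip $Y$ to $[-1,1]$. For a fixed noise value $z$, one of the two values of $X$ is recovered exactly, and the other incurs loss at most $z^2$. The error is at most $E Z^2/2\le\gamma/2$.

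To serve several levels, draw one uniform $U\in[0,1]$ and include the decoy at every level $\gamma>U$.

## 5 Solution to General Cases

### 5.1 Shaping the Noise

Let $W_1,W_2,\dots$ be independent centered vectors, independent of $X$, and put $S_j=W_1+\dots+W_j$. Fix nodes $0=c_0<c_1<\cdots$ tending to infinity, and an independent uniform label $U\in[0,1]$. For $\gamma=(1-\tau)c_j+\tau c_{j+1}$ with $0\le\tau<1$, set
$$J_\gamma=j+\mathbf 1[U<\tau],\qquad Z_\gamma=S_{J_\gamma}.$$

**Lemma 1.** *This scheme satisfies (4). The covariance of $Z_\gamma$ and the error in estimating any square-integrable function of $X$ are linear between consecutive nodes.*

The *decoy scheme* takes $c_j=j$ and $W_j=X_j-EX$, where $X_1,X_2,\dots$ are independent copies of $X$.

**Theorem 1.** *For every law with finite covariance $K_X$, the decoy scheme satisfies (4) and*
$$E[Z_\gamma Z_{\gamma'}^T]=\min(\gamma,\gamma')K_X .$$
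*The best estimate of $X$ at level $\gamma$ has error covariance exactly $\ell(\gamma)K_X$. Moreover, every square-integrable real function $h$ satisfies*
$$\operatorname{mmse}\big(h(X)\mid U,Y_\gamma\big)\ge\ell(\gamma)\operatorname{Var}h(X).$$

*Proof.* See Appendix A for both statements.

*Remark.* The noise covariance is the corner-wave matrix of [1]. By (1) and (2), the scheme is near-optimal for each individual data law. It achieves at least half of the best possible privacy at all levels, more than 97% for $\gamma\ge1$, and all of it at integer levels. The guarantee is an average: for $\gamma<1$, a record is unperturbed with probability $1-\gamma$.

### 5.2 On Demand Generation

The owner stores $U$ and the decoys drawn so far. Requests may arrive in any order.

**Algorithm 1: On-demand generation at level $\gamma$.**

1. Compute $J_\gamma$ from $U$.
2. Draw and store decoys until at least $J_\gamma$ are available.
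3. Output $X+\sum_{j\le J_\gamma}(X_j-EX)$.

Apart from sampling, a request takes $O(N(1+\gamma))$ operations, regardless of how many copies have been issued.

An owner holding a table with exchangeable rows needs no model of the data. Conditionally on the multiset of rows, the table is a uniformly random arrangement, and its independent copies are random shuffles. Theorem 1 then applies to the table as a single vector. It hides which row belongs to whom, even from an adversary who knows the multiset.

### 5.3 Optimality

Let $\mu_N$ be uniform on $\{\pm e_1,\dots,\pm e_N\}$.

**Theorem 2.** *Let $Z$ be any noise of power at most $\gamma$.*

*(a) If $X$ is uniform on $\{\pm N^{-1/2}\}^N$, then $\operatorname{mmse}(X\mid X+Z)\le\gamma/2$.*

*(b) If $X\sim\mu_N$, then for every $0<\eta<1$,*
$$\operatorname{mmse}(X\mid X+Z)\le\frac{\ell(\gamma)}{(1-\eta)^2}+\frac{4\gamma}{N\eta^2}.$$

*Proof.* See Appendix B.

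*Remark.* Thus $\ell(\gamma)$ is the largest guarantee valid for all data laws in all dimensions, even for an owner who serves one level only. It is also optimal in each fixed dimension when $\gamma\le1$ or $\gamma$ is an integer.

The sequential algorithm of [1] has no label and obtains each copy by adding independent noise to the previous one. If this is done at arbitrarily fine levels, with continuously varying power, then every $Z_\gamma$ is infinitely divisible [24]. That restriction has a price. Put
$$\ell_{\mathrm P}(\gamma)=1-\frac{1-e^{-\gamma}}{\gamma}.$$

**Theorem 3.** *(a) Adding centered decoys at the times of a unit-rate Poisson process gives a scheme with independent increments and no label. It satisfies (4), has $K_{Z_\gamma}=\gamma K_X$, and has privacy at least $\ell_{\mathrm P}(\gamma)\operatorname{tr}K_X$.*

*(b) Fix $\gamma$ and let $X\sim\mu_N$. Uniformly over centered infinitely divisible $Z$ of power at most $\gamma$,*
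$$\operatorname{mmse}(X\mid X+Z)\le\ell_{\mathrm P}(\gamma)+o(1)\qquad(N\to\infty).$$

*Proof.* See Appendix C.

### 5.4 Noise with a Short Description

Decoys require the ability to sample the data law. Often the noise law must instead be published, for example so that individuals can perturb their own records. We now ask how well any summary can substitute for the data.

**Theorem 4.** *Let $N\to\infty$, let $B=B(N)\ge0$ be arbitrary, and put*
$$s=\frac{N}{2\ln(N+B/N)} .$$

*(a) With absolute constants, uniformly for $\gamma\ge1/N$,*
$$V_N(\gamma,B)=\Theta\Big(\min\Big\{1,\frac{\gamma}{1+s}\Big\}\Big).$$

*(b) If $s\to\infty$, then $V_N(\gamma,B)=\min\{1,\gamma/s\}+o(1)$, uniformly in $\gamma$.*

*(c) If $s\to0$, then $V_N(\gamma,B)=\ell(\gamma)+o(1)$, uniformly in $\gamma$.*

*The lower bounds are attained at all levels simultaneously by a library of at most $2^B$ on-demand schemes satisfying (4).*

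*Proof.* Appendix D constructs the schemes, and Appendix E gives the attack.

*Remark.* A covariance matrix recorded to polynomial precision has $O(N^2\log N)$ bits. By (b), it is asymptotically no more useful than no information at all: hiding a fraction $\delta$ of the variance takes power about $\delta N/(2\ln N)$. By (a), every polynomial-size summary leaves privacy $O(\log N/N)$ at constant power. Constant privacy at constant power requires $B=e^{\Omega(N)}$.

The optimal design spends its bits on a public pool of about $B/N$ records. It draws decoys from this pool and adds Gaussian noise of power about $s$, which makes pool records indistinguishable from real ones. The hard instance for (b) is a random table with only a factor $\ln^2N$ more than $N+B/N$ records. The difficulty in the attack is that the summary may hold partial information about every record. We show that making even one record confusable at low power costs $\Omega(N)$ bits.

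Table 1 evaluates the results at a few levels.

**Table 1.** Guaranteed fraction of the variance hidden, as $N\to\infty$.

| Noise and adversary | $\gamma=1/4$ | $1/2$ | $1$ | $3/2$ | $2$ |
|---|---|---|---|---|---|
| Gaussian noise, linear attacks [1] | .200 | .333 | .500 | .600 | .667 |
| Best additive noise, all attacks | .125 | .250 | .500 | .583 | .667 |
| Independent increments, all attacks | .115 | .213 | .368 | .482 | .568 |
| Subexponential description, all attacks | 0 | 0 | 0 | 0 | 0 |

## 6 Conclusion and Future Work

Additive perturbation can nearly keep its linear promise against every attack, at all trust levels and under collusion. In the worst case, it can do so at constant power only by using exponentially much information about the data law. Matching covariances is not enough.

Two exact values remain open. One is the constant in Theorem 4 when $\ln B$ is proportional to $N$. The other is the optimum in a fixed dimension at non-integer levels $\gamma>1$. Our upper bounds also depend on the noise being independent of the record. They do not apply to mechanisms such as retention replacement.

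## Appendix A: Proof of Lemma 1 and Theorem 1

The index $J_\gamma$ is determined by $U$ and is nondecreasing in $\gamma$. Condition on $U$, and let $\gamma=\min S$. Each difference $Y_{\gamma'}-Y_\gamma$, for $\gamma'\in S$, is a sum of vectors $W_j$ with $j>J_\gamma$. These are jointly independent of $(X,Y_\gamma)$, which proves (4). Averaging over $U$ gives the linear interpolation. This proves Lemma 1.

In the decoy scheme, $EJ_\gamma=\gamma$ and $E[Z_\gamma Z_{\gamma'}^T\mid U]=\min(J_\gamma,J_{\gamma'})K_X$. This gives the covariance formula.

Write $X_0=X$. The vector $X+S_j$ is symmetric in $X_0,\dots,X_j$. Hence
$$E[h(X)\mid X+S_j]=E[\bar h\mid X+S_j],\qquad \bar h=\frac1{j+1}\sum_{i=0}^jh(X_i).$$
This conditional expectation has variance at most $\operatorname{Var}\bar h=\operatorname{Var}h(X)/(j+1)$. Equality holds for linear $h$, since $\bar h$ is then a function of $X+S_j$. The error is therefore at least $\frac j{j+1}\operatorname{Var}h(X)$, with equality for linear $h$. Lemma 1 completes the proof. ∎

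## Appendix B: Proof of Theorem 2

For (a), apply the clipping argument of Section 4.3 to each coordinate and sum.

For (b), list the points $x\in\{\pm e_i\}$ with $\langle Y,x\rangle\ge1-\eta$. Output their average, or zero if there are none. The listed points are orthonormal, and the loss never exceeds $4$.

Suppose $\langle Z,X\rangle\ge-\eta$. Then $X$ is listed. If the list has $L$ members, the loss is $1-1/L=\ell(L-1)$. Every other member is orthogonal to $X$, and so satisfies $\langle Z,x\rangle\ge1-\eta$. Hence $L-1\le|Z|^2/(1-\eta)^2$. By concavity, this case contributes at most
$$\ell\big(\gamma/(1-\eta)^2\big)\le\ell(\gamma)/(1-\eta)^2 .$$
Finally, $E\langle Z,X\rangle^2\le\gamma/N$, so the remaining case has probability at most $\gamma/(N\eta^2)$. ∎

## Appendix C: Proof of Theorem 3

For (a), independent increments give (4). Reveal to the adversary the number $J$ of decoys, which is Poisson with mean $\gamma$. By Appendix A, the remaining fraction of the variance is $E[J/(J+1)]=\ell_{\mathrm P}(\gamma)$.

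For (b), fix $0<\epsilon<\eta<1/4$. Put $v_i=EZ(i)^2$, and call coordinate $i$ *light* if $v_i\le N^{-1/2}$. At most $\gamma\sqrt N$ coordinates are not light. Use the attack of Appendix B, listing only light coordinates. The true record is missed with probability $o(1)$.

By the Lévy–Itô decomposition [24], $Z$ is a Gaussian vector plus a compensated sum of the points $w$ of a Poisson process. Its intensity $\Pi$ satisfies $\int w(i)^2\,d\Pi\le v_i$. For light $i$, write
$$Z(i)=A_i-EA_i+R_i,$$
where $A_i$ sums the values $w(i)$ with $|w(i)|>\epsilon$. The number of these values is Poisson with mean at most $v_i/\epsilon^2$. For large $N$,
$$|EA_i|\le v_i/\epsilon\le\eta/2,\qquad ER_i^4\le3v_i^2+\epsilon^2v_i .$$

Consider the event that some light $i$ has two such values or has $|R_i|>\eta/2$. Its probability is at most
$$\sum_{i\text{ light}}\Big(\frac{v_i^2}{\epsilon^4}+\frac{16(3v_i^2+\epsilon^2v_i)}{\eta^4}\Big)\le\frac{16\gamma\epsilon^2}{\eta^4}+o(1).$$
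Outside this event, a light coordinate with $|Z(i)|\ge1-\eta$ must have a point with $|w(i)|\ge1-2\eta$. The number of false list members is then at most
$$Q=\sum_wc(w),\qquad c(w)=\#\{i:|w(i)|\ge1-2\eta\}.$$
We have $EQ\le\gamma':=\gamma/(1-2\eta)^2$. Since $u^c-1\ge c(u-1)$ for integers $c\ge0$,
$$E\frac1{1+Q}=\int_0^1\exp\Big(\int(u^{c(w)}-1)\,d\Pi\Big)du\ge\int_0^1e^{-\gamma'(1-u)}du=1-\ell_{\mathrm P}(\gamma').$$
The error is thus at most $\ell_{\mathrm P}(\gamma')+64\gamma\epsilon^2/\eta^4+o(1)$. Let $N\to\infty$, then $\epsilon\to0$, then $\eta\to0$. ∎

## Appendix D: Proof of the Lower Bounds in Theorem 4

### D.1 Truncated Likelihoods

For a large integer $n$, put
$$a=(\ln n)^{1/4},\qquad \sqrt t=\sqrt{2\ln n}-2a,\qquad H=e^{t/2+a\sqrt t}.$$
Then $t\sim2\ln n$. Since $\ln H\le(\sqrt t+a)^2/2$, we also have $tH/n\to0$.

Let $G\sim\mathcal N(0,I/t)$, which has power $N/t$, and let $\Phi$ be standard Gaussian measure. For a unit vector $x$, the density of $\sqrt t(x+G)$ with respect to $\Phi$ is
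$$\Lambda_x(y)=e^{\sqrt t\langle x,y\rangle-t/2}.$$
Set $\tilde\Lambda_x=\Lambda_x\mathbf 1[\langle x,y\rangle\le\sqrt t+a]$. Then $\tilde\Lambda_x\le H$, and for unit vectors $x,x'$,
$$\int(\Lambda_x-\tilde\Lambda_x)\,d\Phi\le e^{-a^2/2},\qquad \int\tilde\Lambda_x\tilde\Lambda_{x'}\,d\Phi\le\min\{H,e^{t\langle x,x'\rangle}\}. \tag{5}$$

### D.2 No Information about the Data

**Lemma 2.** *Take $n=N$. Uniformly over $\mu\in\mathcal I_N$, we have $\operatorname{mmse}(X\mid X+G)=1-o(1)$.*

*Proof.* Let $Y=X+G$. Since $|X|=1$,
$$1-\operatorname{mmse}(X\mid Y)=E|E[X\mid Y]|^2\le E|E[X\mid Y]|=\int\Big|\int x\Lambda_x\,d\mu\Big|\,d\Phi .$$
Replacing $\Lambda_x$ by $\tilde\Lambda_x$ changes the last expression by at most $e^{-a^2/2}$.

Let $\rho=\langle X,X'\rangle$ for an independent copy $X'$. Then $E\rho^2=\operatorname{tr}(E[XX^T]^2)\le2/N$. By Cauchy–Schwarz and (5), the square of the truncated expression is at most
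$$E\big[|\rho|\min\{H,e^{t\rho}\}\big]\le e\,E|\rho|+tH\,E\rho^2\le e\sqrt{2/N}+2tH/N=o(1).$$
The first inequality splits according to whether $|\rho|\le1/t$. ∎

### D.3 A Public Pool

Fix a $(1/t)$-net of the sphere with at most $(3t)^N$ points.

**Lemma 3.** *For every $\mu\in\mathcal I_N$ there is a multiset of $n$ net points with the following property. If $W$ is a sum of $j\ge1$ independent centered uniform draws from it, then*
$$\operatorname{mmse}(X\mid X+G+W)\ge\frac j{j+1}-o(1).$$
*The error term tends to zero as $n,N\to\infty$, uniformly in $\mu$ and $j$.*

*Proof.* Put $w(x)=(1,x)$. For a law $\nu$ on the sphere, define
$$F_\nu(y)=\int w(x)\Lambda_x(y)\,d\nu(x).$$
Let $\nu$ be the empirical law of $n$ independent samples from $\mu$. Truncation and the variance of an empirical mean give
$$E\int|F_\nu-F_\mu|\,d\Phi\le2\sqrt2\,e^{-a^2/2}+\sqrt{2H/n}=o(1).$$
Fix a sample attaining this bound, and round its points to the net. Pinsker's inequality gives $\int|\Lambda_x-\Lambda_{x'}|\,d\Phi\le\sqrt t\,|x-x'|$,  so rounding adds at most $(1+\sqrt{2t})/t$. The resulting law $\hat\mu$ satisfies
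$$\Delta:=\int|F_{\hat\mu}-F_\mu|\,d\Phi=o(1).$$
Its mean $\hat m$ has $|\hat m|\le|EX|+\Delta=o(1)$.

Let $f$ be the optimal estimator of $X$, chosen with values in the unit ball. Its error equals $\int\langle F_\mu,g\rangle\,d\Phi$, where
$$g(y)=E_W\Big(1+|f(y/\sqrt t+W)|^2,\ -2f(y/\sqrt t+W)\Big),\qquad |g|\le3 .$$
Replacing $X$ by $\hat X\sim\hat\mu$ therefore changes the error of $f$ by at most $3\Delta$. For $\hat X$, the decoys have exactly the data law. By Appendix A, the error is then at least $\frac j{j+1}(1-|\hat m|^2)$, even if $G$ is revealed. ∎

### D.4 Assembling the Scheme

If $B>N^2$, apply Lemma 3 with
$$n=\Big\lfloor\frac{B}{N\log_2(6\ln B)}\Big\rfloor .$$
There are at most $(3t)^{Nn}\le2^B$ pools. If $B\le N^2$, apply Lemma 2 and replace every decoy by zero. In both cases $\ln n\sim\ln(N+B/N)$, so $G$ has power $s'=(1+o(1))s$.

Put $k=\lceil\sqrt{s'}\rceil$. In Lemma 1, let $W_1$ be $G$ plus $k$ centered decoys, and let each later increment be one more centered decoy. Use the nodes $0$ and $s'+j$ for $j\ge k$. The power at level $\gamma$ is at most $\gamma$.

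The privacy is at least $(1-o(1))\ell_*(\gamma)$, where $\ell_*$ interpolates linearly through $(0,0)$ and the points $(s'+j,\ j/(j+1))$ for $j\ge k$. In particular,
$$\ell_*(\gamma)\ge\frac k{k+1}\min\Big\{1,\frac\gamma{s'+k}\Big\}.$$
Since $k\ge1$ and $s'+k\le\frac32(1+s')$, this proves the lower bound in (a). If $s\to\infty$, then $k\to\infty$ and $k=o(s)$, which gives (b).

If $s\to0$, then $k=1$. In this case $\ell_*(\gamma)=\ell(\gamma/(1+s'))$ for $\gamma\le1+s'$, and $\ell_*(\gamma)=\ell(\gamma-s')$ beyond that point. In both ranges,
$$\ell_*(\gamma)\ge\ell\big(\gamma/(1+s')\big)\ge\ell(\gamma)/(1+s'),$$
which gives (c). ∎

## Appendix E: Proof of the Upper Bounds in Theorem 4

### E.1 Few Records Are Confusable

The next lemma says that only an exponentially small fraction of the shifts of a bounded noise can overlap much with a given set of competitors.

**Lemma 4.** *Let $p,R\ge0$ be functions on $\mathbb R^d$ with $\int p\le1$ and $\int R\le n$. Suppose $p$ vanishes outside the ball of radius $\sqrt\sigma$. For $0<\theta\le1/2$, put*
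$$\omega(x)=\int\min\{p(y-x),R(y)\}\,dy,\qquad \delta_0=\Big(n\exp\Big(-\frac d{2(1+e^{4\theta}\sigma)}\Big)\Big)^{\theta}.$$
*Then $\omega>\delta_0$ on at most a fraction $e^{-\theta d}$ of the unit ball.*

*Proof.* Suppose the subset $A$ of the unit ball where $\omega>\delta_0$ is larger than this. Since $\min\{u,v\}\le u^{1-\theta}v^\theta$, the average of $\omega$ over $A$ is at most
$$T=\iint\frac{\mathbf 1_A(x)}{\operatorname{vol}A}\,p(z)^{1-\theta}R(x+z)^\theta\,dx\,dz .$$

Choose $\alpha,\beta>0$ with $\alpha+\beta=\theta$ and $\beta/\alpha=e^{4\theta}\sigma$. Apply (3) with $(u_1,u_2,u_3)=(\alpha,\beta,1-\theta)$. Write $v_d$ for the volume of the unit ball. The three norms are at most
$$(\operatorname{vol}A)^{-\alpha},\qquad(\sigma^{d/2}v_d)^\alpha,\qquad n^\theta,$$
where the middle bound is Hölder's inequality on the support of $p$.

It remains to bound the constant in (3). We have $\psi(1-\theta)=-\psi(\theta)$ and $\psi(\alpha)\le\alpha+\alpha\ln\alpha$. On $[\beta,\theta]$,
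$$\psi'(u)=2+\ln(u(1-u))\ge2+\ln(\beta(1-\theta)).$$
Consequently,
$$\psi(\alpha)+\psi(\beta)+\psi(1-\theta)\le\alpha\Big(\ln\frac{\alpha}{\beta(1-\theta)}-1\Big).$$
Using $\operatorname{vol}A\ge e^{-\theta d}v_d$, we obtain
$$T\le n^\theta\exp\Big(\frac{d\alpha}2\Big(\ln\frac{\alpha\sigma e^{2\theta}}{\beta(1-\theta)}-1\Big)\Big).$$
The argument of the logarithm is $e^{-2\theta}/(1-\theta)\le1$. Thus $T\le n^\theta e^{-d\alpha/2}=\delta_0$, contradicting the definition of $A$. ∎

### E.2 One Table Defeats the Whole Library

**Lemma 5.** *Let $N$ be large, $d=N-2$, $r>0$ and $0<\theta\le1/2$. Suppose $n\ge N\ln^2N$ and $\ln n\le\theta d/2$. For every library of at most $2^B$ noise laws of power at most $\gamma$, there is a law in $\mathcal I_N$, uniform on $n$ points, such that every noise in the library satisfies*
$$\operatorname{mmse}(X\mid X+Z)\le\frac\gamma{r^2}+\frac{8(B+2)}{\theta dn}+4\delta_0. \tag{6}$$
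*Here $\delta_0$ is as in Lemma 4, with $\sigma=(r+3)^2$.*

*Proof.* Draw $x_1,\dots,x_n$ independently and uniformly from the sphere. Let $\pi$ keep the first $d$ coordinates.

Fix a noise law in the library. The adversary draws an independent $\zeta$ uniformly from the unit ball of $\mathbb R^d$. Let $p$ be the subprobability density of $\pi Z+\zeta$ on the event $|Z|\le r+2$. It vanishes outside the ball of radius $r+3$. Put $p_j(y)=p(y-\pi x_j)$.

The attack outputs zero if $|Y|>r+1$. This loses $1$ and requires $|Z|>r$, so it contributes at most $\gamma/r^2$ to the error. Otherwise $|Z|\le r+2$, and the attack outputs the $x_j$ that maximizes $p_j(\pi Y+\zeta)$. A wrong choice loses at most $4$.

The probability that $|Z|\le r+2$ and the maximizer is wrong equals
$$\frac1n\int\Big(\sum_jp_j-\max_jp_j\Big)=\frac1n\sum_j\int\min\Big\{p_j,\max_{i<j}p_i\Big\}\le\frac1n\sum_j\omega_j,$$
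where an empty maximum is zero and
$$\omega_j=\int\min\Big\{p_j,\sum_{i<j}p_i\Big\}\le1 .$$

Call $j$ *bad* if $\omega_j>\delta_0$. Given $x_1,\dots,x_{j-1}$, the point $\pi x_j$ is uniform in the unit ball. By Lemma 4, the index $j$ is bad with conditional probability at most $e^{-\theta d}$. Put $b=\lceil2(B+2)/(\theta d)\rceil$. The probability of at least $b$ bad indices is at most
$$\binom nb e^{-\theta db}\le e^{-\theta db/2}\le e^{-(B+2)}.$$

Take a union bound over the library. With probability at least $1-e^{-2}$, every noise law has at most $b-1\le2(B+2)/(\theta d)$ bad indices. By Section 2.3, the uniform law on the sample belongs to $\mathcal I_N$ with probability $1-o(1)$. Any sample with both properties satisfies (6). ∎

### E.3 Choosing the Parameters

Put $\lambda=\ln(N+B/N)$. Then $s=N/(2\lambda)$, $\lambda\ge\ln N$ and $B+2\le Ne^\lambda$. The estimates $0$ and $Y$ always give $V_N\le\min\{1,\gamma\}$.

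*Part (b).* Fix $\theta$. Take $n=\lceil e^\lambda\ln^2N\rceil$ and $\sigma=(r+3)^2=e^{-5\theta}s$. Since $\ln n\sim\lambda=o(N)$, Lemma 5 applies. The middle term of (6) tends to zero, and so does
$$\delta_0=\exp\big(-\theta(e^\theta-1+o(1))\lambda\big).$$
Also $r^2\sim e^{-5\theta}s$. Hence, uniformly in $\gamma$,
$$V_N\le\min\{1,e^{5\theta}\gamma/s\}+o(1).$$
Let $\theta\to0$.

*Part (a).* If $s$ is below a sufficiently large absolute constant, the bound $\min\{1,\gamma\}$ suffices. Otherwise take
$$\theta=\tfrac12,\qquad n=\lceil e^\lambda N^3\rceil,\qquad \sigma=(r+3)^2=s/400 .$$
Then $\ln n\le5\lambda\le d/4$ and $r^2\ge\sigma/4$. Also $d/(2(1+e^2\sigma))\ge25\lambda$, so $\delta_0\le N^{-10}$. Inequality (6) gives
$$V_N\le1600\,\gamma/s+O(N^{-3}).$$
For $\gamma\ge1/N$ we have $\gamma/s\ge N^{-2}$, so the second term is absorbed into the first.

*Part (c).* The law $\mu_N$ belongs to $\mathcal I_N$. For $\gamma\le\sqrt N$, Theorem 2(b) with $\eta=N^{-1/8}$ gives $V_N\le\ell(\gamma)+o(1)$. For $\gamma>\sqrt N$, we have $V_N\le1\le\ell(\gamma)+N^{-1/2}$. ∎
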